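\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{invariant}{\bf Invariant}

\title{Capturing an Evader among Obstacles using Differential Drive Robots: When a Bounded Team Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three omnidirectional pursuers can capture an equally fast evader in any polygon with holes. We study this game for Differential Drive Robots (DDRs), which must slow down to turn. The players are disks of a common radius, they move in turns with complete information, and the capture radius is positive. We prove that a team of bounded size wins in every polygonal environment if and only if a pursuer is at least as fast as the evader on every circle whose radius is at least the body radius. Otherwise, for large $h$, some environments with at most $h$ holes require $h^c$ pursuers, where $c>0$ depends on the robots. Thus a constant number of DDRs capture an identical DDR, but no constant number capture an equally fast omnidirectional evader. If the pursuers have at least the evader's top speed, $O(\sqrt h)$ of them suffice, which is tight for point DDRs against an omnidirectional evader. Against an equally fast omnidirectional evader, a bounded team wins in arbitrarily large square portions of a periodic playing space if and only if that space contains a straight line.
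\end{abstract}

\begin{IEEEkeywords}
Pursuit-Evasion, Lion and Man, Nonholonomic Motion Planning, Multi-Robot Systems.
\end{IEEEkeywords}

\section{INTRODUCTION}

We ask how many wheeled robots are needed to capture an evader in a planar environment with obstacles. For omnidirectional players of equal speed the answer is known. One pursuer wins in a simply-connected polygon \cite{IKK}, and three win in a polygon with any number of holes \cite{BKIS}. The second result says that the size of the team can be chosen before the environment is known.

Ruiz and Isler \cite{RI} replaced the pursuer of this lion-and-man game by a Differential Drive Robot (DDR). They showed that one DDR captures an equally fast omnidirectional evader in any convex environment, and they asked in which other environments it wins. Their robot guards straight chords, along which it loses no time. Among holes, however, the three-pursuer strategy guards shortest paths that bend around the obstacles, and a DDR falls behind at every bend. Can a few more robots make up for the lost time?

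We show that they cannot, and we find exactly which pairs of robots admit a bounded team. Let the players be disks of radius $b$. Let the pursuers have top speed $\sigma$ and half-axle $R_p$, and let the evader have top speed $1$ and half-axle $R_e$. Half-axle zero means an omnidirectional player. Our main result, Theorem~\ref{tm:main}, states that a bounded team wins in all polygonal environments if and only if
\begin{equation}\label{eq:circle}
\sigma\ge 1\quad\text{and}\quad b+R_p\le\sigma\,(b+R_e).
\end{equation}
When (\ref{eq:circle}) fails, the worst-case number of pursuers grows at least as a power of the number $h$ of holes. Identical DDRs satisfy (\ref{eq:circle}). For the players of \cite{RI}, with $b=R_p=1$ and $R_e=0$, it requires the pursuers to be \emph{twice} as fast as the evader.

We also prove that $O(\sqrt h)$ pursuers suffice whenever $\sigma\ge1$. Point DDRs need this many against an omnidirectional evader, however fast they are (Theorem~\ref{tm:sqrt}).

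The failure at equal speeds is not limited to specially built mazes. An omnidirectional evader defeats any fixed team of DDRs in a large enough portion of any obstacle field that has bounded detours and no long, nearly free straight lanes (Theorem~\ref{tm:forest}). In a periodic field, a bounded team wins exactly when there is an infinite straight lane (Theorem~\ref{tm:periodic}). In this sense the straight chords of \cite{RI} are necessary.

\subsection{Related Work}

The three-pursuer theorem goes back to the result of Aigner and Fromme \cite{AF} for planar graphs, and it extends to domains with piecewise analytic boundary \cite{BC}. Pursuit by a faster DDR in the open plane was solved in \cite{RMM}. We know of no earlier bounds on the number of DDRs needed among holes.

The fastest trajectories of a DDR need not form a tree in the plane, since two of them may cross with different headings. Our capture strategy therefore works with an arbitrary family of curves. It combines Andreae's excluded-minor strategy \cite{And} with the Sperner-type argument used for shortest-path trees in \cite{PS,DJ}. The use of planar separators to obtain $O(\sqrt h)$ bounds appears in visibility-based pursuit \cite{Gui,KS}.

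A faster evader escapes any finite number of pursuers if the capture radius is zero \cite{Che,AHRW}. On the $n\times n$ grid, unbounded lower bounds on the number of cops needed against a fast robber were proved in \cite{NS,BBNS}. Gillott \cite{Gil} obtained the bounds $\Omega(n^{0.03})$ and $O(n^{0.999})$ for speed two on the grid with diagonals, and noted that his arguments adapt to other speeds. Our auxiliary Lemma~\ref{lm:dash} uses the same scheme as his lower bound, in which the evader sheds a fraction of the pursuers at each scale. We prove it in full because we need it for any norm, any speed advantage, and inexact moves.

\section{PROBLEM FORMULATION}

The workspace $W\subset\mathbb R^2$ is a closed polygonal set, bounded unless stated otherwise. A \emph{hole} of a set is a bounded component of its complement. Every player is a disk of radius $b\in[0,1]$ that must remain in $W$. The centers of all players lie in one connected component $Q$ of the set of admissible centers. We call $Q$ the \emph{playing space}.

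The evader is captured if at any instant its center is within distance $2$ of a pursuer's center. For $b=1$ this is the collision rule of \cite{RI}. For $b=0$ the players are points with a capture radius. As in \cite{RI}, the sides alternate moves of unit duration, the evader starts, and all positions and headings are known. Pursuers do not obstruct each other.

Let $N(Q)$ be the least number of pursuers that can force capture from every initial configuration. Letting the pursuers choose their initial positions before the evader does would not change this number, because they can first drive to those positions. Let $N_h$ be the supremum of $N(Q)$ over all workspaces with at most $h$ holes. Constants may depend on $b,\sigma,R_p,R_e$ unless they are called absolute.

\section{PRELIMINARIES}

This section collects the notation and the geometric facts that we need.

\subsection{Model}

Each player obeys $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$. The controls of a pursuer and of the evader satisfy, respectively,
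\begin{equation}\label{eq:model}
|v|+R_p|\omega|\le\sigma,\qquad |v|+R_e|\omega|\le1,
\end{equation}
where $\sigma>0$ and $R_p,R_e\ge0$. A player with half-axle zero may follow any path within its speed bound. A player can stop at any point of a trajectory and retrace it backwards at the same pace.

Let $\tau_p(x,y)$ and $\tau_e(x,y)$ be the infima of the times needed to go from $x$ to $y$ in $Q$, with free headings at both ends. If $L$ and $\Theta$ denote the length and the total absolute rotation of a motion, then
\begin{equation}\label{eq:times}
\tau_p=\inf\frac{L+R_p\Theta}{\sigma},\qquad \tau_e=\inf\,(L+R_e\Theta).
\end{equation}
Both functions are symmetric. Any player can rotate in place to any heading in time $\beta=\pi(R_p/\sigma+R_e)$, so both satisfy
\begin{equation}\label{eq:triangle}
\tau(x,z)\le\tau(x,y)+\tau(y,z)+\beta .
\end{equation}

\subsection{Playing space}

We write $|x-y|$ for Euclidean distance and $d(x,y)$ for the length of a shortest path in $Q$. The boundary of $Q$ consists of finitely many segments and circular arcs, and $d$ induces the usual topology. If $b>0$, a shortest path consists of tangentially joined segments and arcs of radius $b$ \cite{Chew}. It can therefore be driven with $\Theta\le L/b$.

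Being compact and semialgebraic, $Q$ is homeomorphic to a finite simplicial complex \cite{BCR}. We call the images of the closed simplices \emph{cells}. After subdividing, any two points of a cell satisfy
\begin{equation}\label{eq:cell}
|x-y|\le\tfrac12,\qquad \tau_p(x,y)\le1 .
\end{equation}
For $b>0$ this follows from $\tau_p\le(1+R_p/b)d/\sigma$. For $b=0$ we use straight simplices.

We also use unbounded workspaces with locally finitely many edges. In that case the game is played in $Q_n=Q\cap[-n,n]^2$. Each component of $Q_n$ is a playing space of $W\cap[-n-b,n+b]^2$, and $N(Q_n)$ denotes the maximum over the components.

\subsection{Notion of guarding a set}

\begin{definition}[Guarding]
A group of pursuers \emph{can guard} $X\subset Q$ if, from any configuration and after a finite preparation, it can ensure indefinitely that the evader is captured whenever it is in $X$.
\end{definition}

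A set of bounded diameter can be guarded by a bounded number of pursuers parked on a maximal $1$-separated subset.

\subsection{Notion of lag}

\begin{definition}[Lag]
The \emph{lag} of $Q$ is
\[
\lambda(Q)=\sup_{x,y\in Q}\big(\tau_p(x,y)-\tau_e(x,y)\big)\ge0 .
\]
\end{definition}

It is the largest margin by which a pursuer loses a race to the evader. A lap of a circle of radius $\rho$ takes a pursuer the time $2\pi(\rho+R_p)/\sigma$ and the evader the time $2\pi(\rho+R_e)$. Hence (\ref{eq:circle}) says that a pursuer is at least as fast on every circle with $\rho\ge b$.

\begin{lemma}\label{lm:lag}
If (\ref{eq:circle}) holds, then $\lambda(Q)=0$ for every $Q$.
\end{lemma}

\begin{proof}
Let $\Delta=\sigma(L+R_e\Theta)-(L+R_p\Theta)$. If $b=0$, then (\ref{eq:circle}) gives $\Delta\ge0$ for every motion. Suppose $b>0$. A motion with $\Theta>L/b$ has at least the length and the rotation of a shortest path with the same ends. So the infima in (\ref{eq:times}) may be restricted to motions with $0\le\Theta\le L/b$. Now $\Delta$ is affine in $\Theta$, and by (\ref{eq:circle}) it is nonnegative at $\Theta=0$ and at $\Theta=L/b$. In both cases $\tau_p\le\tau_e$.
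\end{proof}

\section{THE CAPTURE STRATEGY}

In this section we show that $O(1+\lambda(Q))$ pursuers win in any playing space. In Lemma~\ref{lm:guard} a small group guards a trajectory of any length. In Lemma~\ref{lm:progress} we find three trajectories that shrink the evader's territory. Theorem~\ref{tm:lag} shows that twelve groups can repeat this step until capture.

\subsection{Guarding a trajectory}

A single DDR need not be able to follow an exact shadow of the evader. We use a convoy that follows an approximate one.

\begin{lemma}\label{lm:guard}
Let $\gamma:[0,S]\to Q$ be a pursuer trajectory parametrized by time. Let $X\subset Q$, $f:Q\to\mathbb R$ and $A\ge0$ satisfy:
\begin{enumerate}
\item $|f(x)-f(y)|\le\tau_e(x,y)+A$ for all $x,y\in Q$;
\item for each $x\in X$ there is an $s$ with $|x-\gamma(s)|\le1$ and $|f(x)-s|\le A$.
\end{enumerate}
Then $2\lceil\sigma(3A+1)\rceil+1$ pursuers can guard $X$.
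\end{lemma}

\begin{proof}
Let $[s]$ be the point of $[0,S]$ nearest to $s$. Replacing $f$ by $[f]$ preserves both conditions. The group keeps a marker $\phi\in[0,S]$. For $|i|\le\lceil\sigma(3A+1)\rceil$, pursuer $i$ has the position and heading of $\gamma$ at time $[\phi+i/\sigma]$. The pursuers first drive to their places for $\phi=0$. After that, let $f_t$ be the value of $f$ at the evader's position after its $t$-th move, and let $\phi_t$ be the point of $[\phi_{t-1}-1,\phi_{t-1}+1]$ nearest to $f_t$. Each pursuer can make the required move along $\gamma$ in one turn.

We claim that $|f_t-\phi_t|\le A$ for $t>S$. Suppose $f_t>\phi_t$; the other case is symmetric. The marker increases by exactly one in every turn that ends with $f>\phi$. This cannot have happened in all $t$ turns, so there is a last turn $t_0<t$ with $f_{t_0}\le\phi_{t_0}$. By condition 1,
\[
f_t\le f_{t_0}+(t-t_0)+A\le\phi_{t_0}+(t-t_0)+A=\phi_t+A .
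\]

Every point $x$ visited in the evader's next move thus has $|f(x)-\phi_t|\le2A+1$. If $x\in X$, the time $s$ of condition 2 has $|s-\phi_t|\le3A+1$. Some pursuer has its parameter within $1/(2\sigma)$ of $s$. It is within distance $1/2$ of $\gamma(s)$, and hence within $3/2$ of $x$.
\end{proof}

\begin{corollary}\label{co:segment}
If $\sigma\ge1$, three pursuers can guard all points within distance $1$ of a segment contained in $Q$.
\end{corollary}

\begin{proof}
The pursuers act as if $\sigma=1$. Take $A=0$, and let $f(x)$ be the arclength coordinate of the point of the segment nearest to $x$.
\end{proof}

\subsection{Making progress}

Let $G$ be a triangulation of the sphere with a distinguished vertex $o$. For each vertex $v$, let $P_v$ be a connected set of vertices containing $o$ and $v$. These sets may cross each other in any way. Two disjoint vertex sets are \emph{adjacent} if an edge joins them. The pursuers will maintain the following structure.

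\begin{invariant}\label{inv}
The sets $H_1,\dots,H_m$, with $1\le m\le3$, are disjoint, connected and pairwise adjacent. Each is covered by three of the sets $P_v$. The \emph{territory} $T$ is a component of $G-\bigcup H_i$ that is adjacent to every $H_i$, and $o\notin T$.
\end{invariant}

\begin{lemma}\label{lm:progress}
Under Invariant~\ref{inv}, $T$ contains a nonempty connected set $H$ that is adjacent to every $H_i$ and is covered by three of the sets $P_v$.
\end{lemma}

\begin{proof}
For $v\in T$, let $S_v$ be the component of $P_v\cap T$ containing $v$. Since $P_v$ is connected and contains $o\notin T$, the set $S_v$ is adjacent to some $H_i$. Give $v$ one such color $i$. Give the vertices of $H_i$ color $i$. Give each component of $G-\bigcup H_i$ other than $T$ the color of some adjacent $H_i$. The vertices of color $i$ outside $T$ then form a connected set $\hat H_i$.

It suffices to find a clique $F$ that meets $T$ and has exactly one vertex of each color. Indeed, $H=\bigcup_{v\in F\cap T}S_v$ is then connected. If the vertex $v\in F$ of color $i$ is in $T$, then $S_v$ is adjacent to $H_i$. Otherwise $v$ is a neighbor of $H\subset T$, so it belongs to $H_i$.

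For $m=1$, take any vertex of $T$. For $m=2$, take a path from $H_1$ to $H_2$ whose interior is nonempty and lies in $T$. One of its edges has both colors.

Let $m=3$, and call an edge with colors 1 and 2 a \emph{door}. A face with all three colors has one door, and any other face has zero or two. The duals of the doors therefore form disjoint paths and cycles. Consider an edge between $H_1$ and $H_2$. If its dual were on a cycle, every path between its ends would contain a door. But its ends are joined by a path that runs through $H_1$, $H_3$ and $H_2$ in this order and has no door. So the dual lies on a path, and the ends of that path are two distinct three-colored faces.

Suppose neither face meets $T$. Add a vertex inside each and join it to the three corners. The two new vertices and $T$ are all adjacent to each of $\hat H_1,\hat H_2,\hat H_3$. This is a $K_{3,3}$ minor in a planar graph, which is impossible. Hence one of the two faces is the required clique.
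\end{proof}

\subsection{Capturing the evader}

\begin{theorem}\label{tm:lag}
There is a constant $C$, depending only on the robots, such that $N(Q)\le C(1+\lambda(Q))$ for every bounded playing space $Q$.
\end{theorem}

\begin{proof}
We may assume that $Q$ is not a point. Take cells satisfying (\ref{eq:cell}), with at least four vertices in total. Their vertices and edges form a planar graph. Add edges to make it a triangulation $G$ of the sphere; the added edges need not lie in $Q$. The vertices of a cell form a clique, and cells that meet share a vertex. Hence the vertices of all cells meeting a given curve form a connected set.

Fix a vertex $o$ and let $f(x)=\tau_p(o,x)$. For each vertex $v$, choose a pursuer trajectory $\gamma_v$ from $o$ to $v$ of duration at most $f(v)+1$. Let $P_v$ consist of the vertices of the cells that meet $\gamma_v$. Let $X_v$ be the union of the cells having a vertex in $P_v$. By (\ref{eq:triangle}),
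\begin{gather*}
|f(x)-f(y)|\le\tau_p(x,y)+\beta\le\tau_e(x,y)+\lambda(Q)+\beta,\\
s-1-\beta\le f(\gamma_v(s))\le s .
\end{gather*}
Each $x\in X_v$ is joined to some $\gamma_v(s)$ through two cells. Thus $|x-\gamma_v(s)|\le1$ and $\tau_p(x,\gamma_v(s))\le2+\beta$, which gives $|f(x)-s|\le3+3\beta$. By Lemma~\ref{lm:guard} with $A=\lambda(Q)+3+3\beta$, one group of $O(1+\lambda(Q))$ pursuers can guard $X_v$.

The pursuers maintain Invariant~\ref{inv} and guard $X_v$ for every $P_v$ used to cover an $H_i$. The evader can then enter no cell with a vertex in $\bigcup H_i$. So the vertices of the cells that it visits stay in one component of $G-\bigcup H_i$, and this component is the territory $T$. Initially $m=1$ and $H_1=\{o\}$.

The invariant occupies at most nine groups. Three more groups guard the sets $X_v$ that correspond to the set $H$ of Lemma~\ref{lm:progress}. When they are ready, the evader has been captured or is confined to a component $T'$ of $T-H$. The sets $H_1,\dots,H_m,H$ are connected and pairwise adjacent. Since $G$ has no $K_5$ minor, $T'$ is adjacent to at most three of them. Keep those sets and release the groups of the others. The invariant now holds with the strictly smaller territory $T'$. As $G$ is finite, twelve groups capture the evader.
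\end{proof}

\section{THE EVASION STRATEGY}

We now take the evader's side. Lemma~\ref{lm:dash} treats an auxiliary game without obstacles. Lemma~\ref{lm:transfer} carries the strategy to playing spaces where the evader wins long races in all directions. Lemma~\ref{lm:wave} provides such spaces.

\subsection{Evading in a normed plane}

Fix a norm $\|\cdot\|$ and numbers $0<\epsilon<1$ and $\Lambda\ge5$. Put $\alpha=\epsilon/8$. In this subsection distances and unit vectors refer to this norm. In each \emph{round} of the auxiliary game the evader names a unit vector $u$. An adversary then displaces the evader by a vector within $\alpha$ of $u$, and each pursuer by at most $1-\epsilon$.

\begin{lemma}\label{lm:dash}
There are $\delta>0$ and an integer $K\ge2$ with the following property for every integer $J\ge0$. Suppose there are fewer than $(1+\delta)^J$ pursuers, all initially farther than $\Lambda K^J$ from the evader. Then the evader can begin every round farther than $\Lambda$ from all of them, while staying within $4K^J$ of its starting point. The bound $1-\epsilon$ is needed only for rounds that the pursuer begins or ends within $(\Lambda+6)K^J$ of that point.
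\end{lemma}

\begin{proof}
Let $\kappa=\epsilon/(2\Lambda+8)$, and divide the unit circle into $M$ arcs of diameter at most $\kappa$. Put
\begin{gather*}
q=\lfloor4\Lambda/\epsilon\rfloor+1,\qquad D=2q+2^M,\\
\delta=1/(2qM),\qquad K=\lceil24qD/\alpha\rceil .
\end{gather*}
Let $k_j=(1+\delta)^j$, and let $n_j$ be the current number of pursuers within $\Lambda K^j$ of the evader. For now, assume that the pursuers always obey their bound.

We prove the following by induction on $j$. If $n_j<k_j$ and $n_i<k_i/2$ for all $i<j$, then for any unit vector $u$ the evader can perform a \emph{$j$-dash in direction $u$}. This is a sequence of rounds such that:
\begin{enumerate}
\item[(a)] $n_0=0$ at the start of each round;
\item[(b)] $n_i<k_i/2$ for all $i<j$ at the end;
\item[(c)] there are $K^j+E$ rounds, at least $K^j$ of which name $u$, and $E\le\alpha K^jn_j/k_j$, with $n_j$ taken at the start.
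\end{enumerate}
A $0$-dash is one round. We build a $(j+1)$-dash from $j$-dashes, and call the instants at which they begin or end \emph{checkpoints}. Let $m<k_{j+1}\le2k_j$ be the initial value of $n_{j+1}$.

\emph{Relative motion.} For a pursuer at $p$ and the evader at $e$, put $z=(e-p)/K^j$. Consider a $j$-dash in direction $u'$, in units of $K^j$. By (c), the evader's displacement is within $3\alpha$ of $u'$, and the pursuer moves at most $(1-\epsilon)(1+\alpha)$. Hence
\begin{equation}\label{eq:rel}
z\text{ changes by }u'+w,\qquad\|w\|\le1-\epsilon/2 .
\end{equation}
Call the pursuer \emph{near} if $\|z\|\le\Lambda$, and \emph{on the rim} if $\Lambda<\|z\|\le\Lambda+2$. We consider only the first $2K$ dashes, and show below that no more are needed. A pursuer not counted in $m$ has $\|z\|>\Lambda K-4K\ge\Lambda+2$ at all these checkpoints, so it plays no role. By (\ref{eq:rel}), $i$ consecutive dashes in one direction change $z$ by at least $i\epsilon/2$. During such a run, the checkpoints at which a given pursuer is near lie among $q$ consecutive ones.

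\emph{The straight run.} The evader makes $j$-dashes in direction $u$ until the first checkpoint, if any, with at least $k_j/(2q)$ pursuers on the rim. Up to and including that checkpoint, each near pursuer was near initially or was on the rim at one of the preceding $q$ checkpoints. So $n_j<k_j/2+q\cdot k_j/(2q)=k_j$. Together with (b), this permits the next dash.

\emph{The swerve.} At that checkpoint, at least $\delta k_j$ pursuers on the rim have $z/\|z\|$ in a common arc. Mark them. Choose unit vectors $v_0,\dots,v_M=u$, with $v_0$ in this arc and consecutive ones at most $\kappa$ apart. From now on the $i$-th dash has direction $v_l$, where $l=\min(\lfloor\log_2i\rfloor,M)$. Consider a marked pursuer that had $\|z\|=r$ when it was marked. After $i\ge1$ dashes, (\ref{eq:rel}) gives
\begin{align*}
\|z-(r+i)v_l\|&\le r\kappa(l+1)+\kappa\sum_{l'<l}2^{l'}(l-l')+i\big(1-\tfrac\epsilon2\big)\\
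&\le\kappa(r+2)i+i\big(1-\tfrac\epsilon2\big)\le i,
\end{align*}
because $l+1\le2^l\le i$ and the sum is at most $2^{l+1}$. Thus $\|z\|\ge r>\Lambda$. No marked pursuer is near at a later checkpoint, so $n_j\le m-\delta k_j<k_j$, and all later dashes are permitted.

\emph{Stopping.} The evader stops at the first checkpoint at which it has made at least $K$ dashes in direction $u$ and $n_j<k_j/2$. This gives (a) and (b). Its course consists of at most two runs in direction $u$, separated by fewer than $2^M$ dashes. Each pursuer is therefore near at no more than $D$ checkpoints, and the values of $n_j$ at the checkpoints sum to at most $Dm$. In particular, fewer than $4D$ checkpoints have $n_j\ge k_j/2$. So the evader stops after $K+Y$ dashes, where $Y\le2^M+4D\le5D\le K$.

If $m<k_j/(2q)$, there is no swerve and $Y=0$. Hence $Y\le10qDm/k_j$ in every case. The number of rounds in excess of $K^{j+1}$ is at most
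\[
YK^j+\frac{\alpha K^jDm}{k_j}\le\frac{24qDK^jm}{k_{j+1}}\le\frac{\alpha K^{j+1}m}{k_{j+1}} .
\]
This proves (c) and completes the induction.

The evader now repeats $J$-dashes, each directed toward its starting point, or arbitrarily if it is at that point. This is possible because $n_J<k_J$ always holds. Each dash ends within $(1+3\alpha)K^J$ of the starting point and lasts at most $2K^J$ rounds, so the evader stays within $4K^J$.

For the last assertion, consider the rounds of a $J$-dash, up to the first $2K^J$ of them. A pursuer that comes within $\Lambda K^J$ of the evader in this period stays within $(\Lambda+6)K^J$ of the starting point throughout it, by induction on the rounds in both directions. It therefore obeys the bound throughout. No other pursuer enters any of the counts above.
\end{proof}

\subsection{Evading among obstacles}

\begin{lemma}\label{lm:transfer}
For every norm $\|\cdot\|$ and every $\nu>1$ there is a $c>0$ with the following property. Let $Q$ be an unbounded playing space, $B$ a ball of radius $r$ in this norm, and $a\ge1$. Suppose that every point of $B$ is within norm distance $a$ of $Q$, and that for $x,y\in Q\cap B$,
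\begin{equation}\label{eq:adv}
\tau_e(x,y)\le\|x-y\|+a,\quad \tau_p(x,y)\ge\nu\|x-y\|-a .
\end{equation}
Then $N(Q_n)\ge c\,(r/a)^c$ whenever $B\subset[-n,n]^2$.
\end{lemma}

\begin{proof}
Let $\epsilon=(1-1/\nu)/2$, and choose $\Lambda\ge5$ such that $|x|\le2\sigma+4$ implies $\|x\|<\Lambda$. We play the auxiliary game with unit of length $U$. A round consists of $t=\lceil U+2a+\beta+1\rceil$ turns. Taking $U$ to be a large constant multiple of $a$ ensures that
\[
a\le\alpha U,\qquad t\le2U,\qquad (t+a)/\nu\le(1-\epsilon)U .
\]
To play $u$ from position $e$, the evader drives to a point of $Q$ within $a$ of $e+Uu$ and waits. By (\ref{eq:adv}), this fits in one round if both ends are in $B$. Also by (\ref{eq:adv}), a pursuer that begins and ends a round in $B$ is displaced by at most $(1-\epsilon)U$.

In any round the evader and a pursuer travel a total Euclidean distance of at most $2(1+\sigma)U$. So each stays within norm distance $\Lambda U$ of where it began the round. If they begin it more than $\Lambda U$ apart, no capture occurs.

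Let $J\ge0$ be the largest integer with $(2\Lambda+7)K^JU\le r$. If there is none, $r/a$ is bounded and the claim is trivial for small $c$. Start the evader within $a$ of the center of $B$. Start all pursuers at a point of the same component of $Q_n$ that is farther than $\Lambda K^JU$ from it. Such a point is reached, inside $B$, by repeating the evader's move in a fixed direction.

By the choice of $J$, the evader of Lemma~\ref{lm:dash} stays in $B$. So does each pursuer during any round in which that lemma needs the displacement bound. Hence $N(Q_n)\ge(1+\delta)^J$. Since $K^J$ is at least a constant multiple of $r/a$, the claim follows.
\end{proof}

\subsection{Forcing the pursuers to turn}

Fix $\rho>b$ and an integer $m\ge2$. A \emph{wave} is a chain of $2m$ semicircles of radius $\rho$ whose diameters are consecutive on a line and which lie alternately on its two sides. Its \emph{core} is obtained by removing the first and last semicircles.

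Put $g=2\rho+10$ and $\ell=4m\rho+2g$. In the square grid with vertex set $\ell\mathbb Z^2$, replace the middle part of each edge by a wave, periodically, leaving straight pieces of length $g$ at both ends. Call the resulting network $\Gamma$. A \emph{slab} is the closed infinite strip, perpendicular to a grid edge, that is spanned by the core of that edge.

For $0<\eta<1$, let $W$ be a periodic polygonal set that contains the closed $b$-neighborhood of $\Gamma$ and lies in its $(b+\eta)$-neighborhood. Let $Q$ be the playing space containing $\Gamma$. No point of $Q$ lies in two different slabs.

\begin{lemma}\label{lm:wave}
From any heading, the evader can follow $\Gamma$ between adjacent grid vertices in time
\[
t_e=2m\pi(\rho+R_e)+2g+2\pi R_e .
\]
If $\eta$ is small enough, a pursuer needs at least the time
\[
t_p=(2m-2)\pi(\rho+R_p)/\sigma-1
\]
to cross a slab.
\end{lemma}

\begin{proof}
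The first claim follows from (\ref{eq:model}), with rotations in place at the initial vertex and at both ends of the wave.

Suppose the second claim fails for a sequence $\eta\to0$. By periodicity we may take all the crossings to start in one bounded region and to remain in one slab. The dynamics are linear in the controls and the control set is convex. Hence a subsequence converges uniformly to a pursuer trajectory that crosses the slab in time at most $t_p$. (If $R_p=0$, we take limits of positions only.) At each position $x$ of the limit, the disk of radius $b$ lies in the closed $b$-neighborhood of $\Gamma$.

We claim that $x\in\Gamma$. Otherwise let $z$ be a nearest point of $\Gamma$, so that $0<|x-z|\le b<\rho$. The point $z$ is on a wave and within $\rho$ of the slab. The two open disks of radius $\rho$ tangent to the wave at such a point miss $\Gamma$. Along the ray from $z$ through $x$, consider the point at distance $\min(|x-z|+b,\rho)$ from $z$. It is within $b$ of $x$ and farther than $b$ from $\Gamma$, a contradiction.

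So the limit trajectory traverses a core, which has length $(2m-2)\pi\rho$. Suppose $R_p>0$. At almost every time with $v\ne0$, the heading equals the tangent direction modulo $\pi$. Both angles are Lipschitz in time, so their derivatives agree at almost all these times. This gives $|\omega|=|v|/\rho$, and hence $|v|\le\sigma\rho/(\rho+R_p)$. The last bound is immediate if $R_p=0$. The traversal thus takes at least $t_p+1$, a contradiction.
\end{proof}

\section{THE NUMBER OF PURSUERS}

We combine the two strategies, first in the worst case and then in given fields of obstacles.

\subsection{Environments with $h$ holes}

\begin{theorem}\label{tm:main}
Let $0\le b\le1$, $\sigma>0$ and $R_p,R_e\ge0$. If (\ref{eq:circle}) holds, then $N_h$ is bounded independently of $h$. Otherwise there is a $c>0$ such that $N_h\ge h^c$ for all large $h$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lm:lag} and Theorem~\ref{tm:lag}.

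If (\ref{eq:circle}) fails, then $\rho+R_p>\sigma(\rho+R_e)$ for some $\rho>b$. Choose $m$ so large that $t_p>t_e$, and take $Q$ from Lemma~\ref{lm:wave}. By periodicity, the evader can get from any point of $Q$ to a nearby grid vertex in bounded time. Thus
\[
\tau_e(x,y)\le t_e\|x-y\|_1/\ell+O(1).
\]
A pursuer going from $x$ to $y$ crosses at least $\|x-y\|_1/\ell-4$ slabs, during disjoint time intervals. Thus
\[
\tau_p(x,y)\ge t_p\|x-y\|_1/\ell-4t_p .
\]
Lemma~\ref{lm:transfer} applies to every ball, with the norm $t_e\|\cdot\|_1/\ell$, with $\nu=t_p/t_e$, and with a constant $a$. So $N(Q_n)$ grows at least as a power of $n$. The workspace of $Q_n$ has $O(n^2)$ holes, which proves the second statement.
\end{proof}

\begin{corollary}
A constant number of DDRs capture an identical DDR in every bounded playing space. Against an omnidirectional evader, a constant number of unit-disk DDRs suffice in all bounded playing spaces if and only if $\sigma\ge1+R_p$.
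\end{corollary}

When (\ref{eq:circle}) fails but $\sigma\ge1$, straight chords still limit the size of the team.

\begin{theorem}\label{tm:sqrt}
Let $h\ge1$. If $\sigma\ge1$, then $N_h\le C\sqrt h$ for an absolute constant $C$. If $b=0$, $R_e=0$ and $R_p>0$, then $N_h\ge\sqrt h/7$ for every $\sigma$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} First, $Q$ has at most $h$ holes. Each hole of $Q$ contains an inadmissible center, which lies in the Minkowski sum of the robot's disk with a component $O$ of $\mathbb R^2\setminus W$. This sum is connected and misses $Q$. So $O$ is a hole of $W$ inside the given hole of $Q$.

Cut $Q$ by finitely many vertical lines so that, between consecutive lines, it is a disjoint union of \emph{strips} $\{y_1(x)\le y\le y_2(x)\}$ with $y_1,y_2$ continuous. Add lines until each strip has width at most $1/2$ and its functions $y_1,y_2$ vary by at most $1/2$. Call the components of $Q$ on the lines \emph{chords}. Each strip joins two chords, and each of its points is within distance $1$ of both.

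Form the graph whose vertices are the chords and whose edges are the strips. It is planar, because strips keep their vertical order. Collapsing vertical segments shows that it is homotopy equivalent to $Q$, so it has at most $h$ bounded faces. Repeatedly deleting leaves and suppressing vertices of degree two leaves at most $2h$ vertices. By the planar separator theorem \cite{LT}, the graph has a tree decomposition with bags of size $O(\sqrt h)$.

The pursuers follow the usual search on this decomposition \cite{ST}. They guard the chords of one bag by Corollary~\ref{co:segment}. This excludes the evader from those chords and the incident strips, and so confines it to one branch of the tree. They then move to the first bag of that branch, keeping the common chords guarded. The branch shrinks at every step, so the evader is captured.

\emph{Lower bound.} Let $n=\lfloor\sqrt h\rfloor+1$. Take $\rho=1/m$ in Lemma~\ref{lm:wave}. Then $\ell\ge24$ and $t_e<30$, and we can choose $m$ so that $t_p>120n$. Let the workspace be a thin polygonal neighborhood of the part of $\Gamma$ spanned by $n\times n$ grid vertices. It has $(n-1)^2\le h$ holes.

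Call a row or column \emph{free} if its axis is farther than $3\ell$ from every pursuer. A pursuer spoils at most seven rows and seven columns. With fewer than $n/7$ pursuers there are always a free row and a free column. The evader starts at a vertex of a free row and plays in phases of $60n$ turns. At the start of each phase it picks a free row and a free column. It follows its present row to that column, follows the column to the new row, and waits.

Each row or column is used only during the two phases after it was seen to be free. In that time no pursuer crosses a slab, so each of its coordinates changes by at most $2\ell$. All pursuers thus stay at distance at least $\ell-\rho>2$ from the evader.
\end{proof}

\subsection{Environments without straight lanes}

\begin{definition}[Dense obstacle field]
An unbounded playing space $Q$ is a \emph{dense obstacle field} if there are $C,H>0$ and $0<\eta\le1$ such that:
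\begin{enumerate}
\item every point of the plane is within $C$ of $Q$, and $d(x,y)\le C|x-y|+C$ for all $x,y\in Q$;
\item no segment of length $H$ lies in the closed $\eta$-neighborhood of $Q$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:slow}
Let $\sigma=1$ and $R_p>0$. In a dense obstacle field, $\tau_p\ge\nu d-O(1)$ for some $\nu\in(1,2]$.
\end{lemma}

\begin{proof}
Cut a pursuer trajectory into pieces of length $L=2C(H+2)$ and a shorter remainder. A piece with total rotation at least $\eta/L$ takes time at least $L+R_p\eta/L$. Any other piece stays within $\eta$ of the line along its initial heading. Its projection on that line is a segment within $\eta$ of $Q$, so it is shorter than $H$. The ends of such a piece are at most $H+1$ apart, and their distance $d$ is at most $L/2$.

Each piece therefore takes at least $\nu=\min(2,1+R_p\eta/L^2)$ times the distance $d$ between its ends. Summing gives $\tau_p\ge\nu(d-L)$.
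\end{proof}

In an irregular field, $d$ need not resemble a norm. We find a region where it does by using Kirchheim's theorem \cite{Kir}. It states that if $F$ is a Lipschitz map from $\mathbb R^2$ to a metric space, then for almost every $x_0$ there is a seminorm with
\[
\mathrm{dist}(F(x),F(y))=\|x-y\|+o(|x-x_0|+|y-x_0|).
\]

\begin{theorem}\label{tm:forest}
Let $\sigma=1$, $R_p>0$ and $R_e=0$. In every dense obstacle field, $N(Q_n)\to\infty$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\Pi(x)$ be a point of $Q$ nearest to $x$. The pseudometrics $d_k(x,y)=d(\Pi(kx),\Pi(ky))/k$ satisfy
\[
|x-y|-O(1/k)\le d_k(x,y)\le C|x-y|+O(1/k).
\]
A subsequence converges at all pairs of rational points, and hence uniformly on compact sets. The limit is a metric $d_\infty$ between $|x-y|$ and $C|x-y|$. Apply Kirchheim's theorem to the identity map into $(\mathbb R^2,d_\infty)$, and fix a point $x_0$ and its seminorm. The seminorm dominates $|\cdot|$, so it is a norm.

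Given $\epsilon>0$, choose $r_0>0$ such that $d_\infty(x,y)$ is within $\epsilon r_0$ of $\|x-y\|$ on the ball of radius $r_0$ about $x_0$. Let $B$ be the ball of radius $r=kr_0$ about $kx_0$, for a large $k$ in the subsequence. On $Q\cap B$, the function $\tau_e=d$ is within $2\epsilon r$ of the norm distance. By Lemma~\ref{lm:slow}, the hypotheses of Lemma~\ref{lm:transfer} hold with $a=5\epsilon r$. Hence $N(Q_n)\ge c(5\epsilon)^{-c}$ for all large $n$. The constant $c$ does not depend on $\epsilon$, which was arbitrary.
\end{proof}

\subsection{Periodic environments}

Suppose $W$ and $Q$ are invariant under a two-dimensional lattice of translations, and fix $o\in Q$. For either player, $F(w)=\tau(o,o+w)+\beta$ is symmetric and subadditive on the lattice, by (\ref{eq:triangle}). The limit $\|w\|=\lim F(kw)/k\le F(w)$ extends to a norm on the plane, called the \emph{stable norm} \cite[Sec.~8.5]{BBI}. For each $\epsilon>0$ there is an $a$ such that
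\begin{equation}\label{eq:stable}
\|x-y\|-a\le\tau(x,y)\le(1+\epsilon)\|x-y\|+a .
\end{equation}
The lower bound follows from $\|w\|\le F(w)$. For the upper bound, choose finitely many lattice vectors with closely spaced directions on which $F/\|\cdot\|$ is close to $1$. Any long lattice vector is a multiple of one of them plus a relatively short remainder, and subadditivity applies.

Denote the two stable norms by $\|\cdot\|_p$ and $\|\cdot\|_e$, and let
\[
\mu=\min_{w\ne0}\ \|w\|_p/\|w\|_e .
\]
Thus $\mu<1$ means that the pursuers are faster over long distances in at least one direction.

\begin{theorem}\label{tm:periodic}
Let $Q$ be periodic.
\begin{enumerate}
\item If $\mu>1$, there is a $c>0$, depending also on $Q$, such that $N(Q_n)\ge n^c$ for all large $n$.
\item If $\mu<1$, then $N(Q_n)$ is bounded.
\item Let $\sigma=1$, $R_p>0$ and $R_e=0$. If $Q$ contains a straight line, then $N(Q_n)$ is bounded. Otherwise $\mu>1$.
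\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, choose $\epsilon$ with $1+\epsilon<\mu$. By (\ref{eq:stable}), Lemma~\ref{lm:transfer} applies to every ball with the norm $(1+\epsilon)\|\cdot\|_e$, with $\nu=\mu/(1+\epsilon)$, and with a constant $a$.

Consider part 3 when $Q$ contains no line. Suppose that for every $k$ a segment of length $k$ lies within $1/k$ of $Q$. Translating the midpoints into one period and passing to a limit gives a line in the closed set $Q$, a contradiction. The first condition for a dense obstacle field holds by periodicity. So $Q$ is such a field, and Lemma~\ref{lm:slow} gives $\mu>1$.

In the two remaining cases we find a pursuer trajectory $\gamma:\mathbb R\to Q$, at bounded distance from a motion of constant nonzero velocity, and a linear function $\xi$ such that
\begin{equation}\label{eq:lane}
\begin{gathered}
\xi(\gamma(s))=s+O(1),\\
|\xi(x)-\xi(y)|\le\tau_e(x,y)+O(1).
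\end{gathered}
\end{equation}
In part 3, let $\gamma$ be the line and let $\xi$ be the orthogonal projection on its direction. In part 2, choose a lattice vector $w$, parallel to neither axis, with $\|w\|_p<\|w\|_e$. After replacing $w$ by a multiple, a pursuer can go from $o$ to $o+w$ and restore its heading in time exactly $\|w\|_e$, waiting if necessary. Let $\gamma$ repeat this motion. Choose $\xi$ with $\xi(w)=\|w\|_e$ and $|\xi|\le\|\cdot\|_e$. Then (\ref{eq:lane}) follows from (\ref{eq:stable}).

Take a linear function $\zeta$ vanishing on the direction of $\gamma$, and a long lattice vector $w'$, such that $\zeta(w')=1$ and $|\zeta\circ\gamma|<1/3$. The \emph{lane} $\gamma_i=\gamma+iw'$ lies in the \emph{band} $|\zeta-i|\le1/3$. It meets every path that crosses this band.

Let $Q'$ be a component of $Q_n$. A group of size independent of $i$ and $n$ can guard $\gamma_i\cap Q'$. In part 3 this set is empty or a segment. In part 2, both coordinates of $\gamma_i$ are linear in $s$ with nonzero slope, up to bounded error. So the part of $\gamma_i$ in the square consists of at most one subtrajectory and two sets of bounded diameter. The subtrajectory is disjoint from $Q'$ or contained in it. In the latter case Lemma~\ref{lm:guard} applies by (\ref{eq:lane}), with $f$ equal to $\xi$ plus a constant, since confinement to $Q'$ can only increase $\tau_e$. Parked pursuers guard the rest.

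The pursuers now sweep the lanes, starting with a lane $i$ whose band is below the square. They also guard lanes $i+1$ and $i+2$. If the evader is then above band $i+1$, they release lane $i$ and increase $i$. This cannot go on forever. When it stops, lanes $i$ and $i+2$ confine the evader to
\[
Z=\{x\in Q':\ i-\tfrac13\le\zeta(x)\le i+\tfrac73\}.
\]
The sets $Z_j=Z\cap\{j\le\xi\le j+1\}$ have bounded diameter. Two further groups guard them in increasing order, leaving $Z_j$ only after $Z_{j+1}$ is guarded. This forces the value of $\xi$ at the evader's position above every bound. Since $Q'$ is bounded, the evader is captured.
\end{proof}

For example, take the equal-speed unit disks of \cite{RI}, and put a polygonal post of diameter $0.01$ at each point of a triangular lattice. The widest strip free of lattice points has width $\sqrt3/2$ times the spacing. With spacing $2.4$ a robot fits in this strip, and a fixed team wins in every square. With spacing $2.2$ it does not, and the team must grow at least as a power of the side length.

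\section{CONCLUSIONS AND FUTURE WORK}

We characterized the pairs of differential drive or omnidirectional robots of a common radius for which a bounded team wins in all polygonal environments. Two tests decide the matter: driving straight and circling a thin post. If the pursuers match the evader in both, a constant number suffice. If they fall short in either, by any margin, the worst-case number grows at least as a power of the number of holes.

Several quantitative questions remain. We did not optimize the constant in Theorem~\ref{tm:lag} or the capture time, and we do not know whether three DDRs always capture an identical DDR. For point DDRs with $\sigma\ge1$ and an omnidirectional evader the order of $N_h$ is $\sqrt h$, but for disks the exponent in our lower bound is small and the true one is open. Theorem~\ref{tm:periodic} leaves the case $\mu=1$ undecided for general pairs of robots.

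Finally, our convoys stop and reverse instantly. It would be valuable to know whether bounded lag still gives a bounded team when accelerations are limited.

\end{document}
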